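\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\SDP}{\mathrm{SDP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Multistage Bayesian Persuasion with Quadratic Costs:\\ The Asymptotic Worst-Case Price of Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
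\maketitle

\begin{abstract}
We study a sender who commits to a signaling policy in order to steer a receiver's mean-square estimates of the state of a linear system, under quadratic stage costs. For Gaussian noise, his optimal gain over silence is the value of a semi-definite program (SDP). For every fixed law of i.i.d.\ noise with finite variance, we determine asymptotically the fraction of that value which he keeps in the worst case over systems and time-varying costs. Let $n$ be the smaller of the state dimension and the horizon. As $n\to\infty$, the fraction converges to the largest $\sigma^2$ such that the standardized noise is a mean-preserving spread of $\mathcal N(0,\sigma^2I)$. Under an $L^2\log L$ moment condition, it is asymptotically equivalent to the same quantity for a Gaussian clipped at radius $\sqrt{2\ln n}$. For finitely supported noise it is therefore $(1+o(1))r^2/(2\ln n)$, where $r$ is the distance from the mean to the boundary of the convex hull of the standardized support. The lower bound comes from a feedback policy that realizes exactly a scalar multiple of any feasible point of the SDP, with a factor that can be chosen independently of the horizon. For independent log-concave noise and state dimension $m$, this policy keeps a fraction $c/\ln(m+1)$ over any horizon, with $c$ universal, and this order is optimal.
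\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} agent who controls what others observe can influence what they do, even when they know how the observations are produced. Kamenica and Gentzkow \cite{KG} formalized this as Bayesian persuasion. In communication and control, the informed agent is typically a sensor, the uninformed one is an estimator, and both have quadratic costs. The sensor may wish to mislead the estimator, or to release some features of the state while keeping others private.

For Gaussian information the problem is well understood \cite{Tamura,Farokhi,Akyol}. The sender's cost depends on his policy only through the covariance of the receiver's estimate. In \cite{Tamura}, Tamura has relaxed the one-stage problem to an SDP over this covariance and has shown that the relaxation is tight for Gaussian states. In \cite{SAB}, Sayin, Akyol, and Ba\c{s}ar have obtained an equivalent SDP for Gauss--Markov processes over a finite horizon.

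Much less is known for other distributions. For one stage, the SDP remains tight for elliptical priors \cite{MS,ML}, and structural results are given in \cite{RS,MS,DK}. In \cite{SB}, Sayin and Ba\c{s}ar have shown that the one-stage problem with a finite state space is a linear program over the completely positive cone. In their examples, the optimal value is close to the SDP bound but usually different from it. They name dynamic settings as a direction for future work. Dynamic persuasion about finite Markov chains has been studied in \cite{Ely,RSV}, with objectives of a different kind. To our knowledge, no multiplicative comparison with the Gauss--Markov SDP has been available for general noise.

In this paper we ask how much of the Gaussian solution survives when a linear system is driven by noise with an arbitrary law $\nu$. The SDP bounds the sender's gain from above for every $\nu$. The difficulty in approaching this bound is that costs may penalize leakage in some directions arbitrarily heavily. A policy that only approximates the Gaussian one can then be worse than silence.

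Our main result gives the worst-case ratio of the true gain to the SDP value, including its leading constant. Let $m$ be the state dimension, $N$ the horizon, and $n=\min\{m,N\}$. For fixed standardized $\nu$ with a finite $L^2\log L$ moment, the ratio is asymptotically equivalent, as $n\to\infty$, to
\[
\max\big\{\sigma^2:\ \nu\text{ is a mean-preserving spread of }\sigma[g]_{\sqrt{2\ln n}}\big\},
\]
where $[g]_R$ is a standard Gaussian vector clipped at radius $R$. For example, Laplace noise always leaves the sender $\pi/4$ of the Gaussian value, and no larger constant is valid. For every finitely supported law, which is the class treated in \cite{SB}, the ratio tends to zero like $1/\ln n$.

The proof has two parts. First, we construct a policy that runs a Gaussian channel on a virtual Gaussian copy of the system. Feedback cancels the clipping error exactly, and the channel pauses whenever that error is too large. The probability of a pause at a given stage is controlled by the state dimension alone. Second, we show that a sender who must release information along the columns of a Hadamard matrix, one column per stage, necessarily produces estimates whose empirical law is nearly Gaussian. This leads to the matching upper bound.

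Several of the tools are borrowed. Gaussian channels with feedback are the stochastic localization processes of Eldan \cite{Eldan}. The use of an inverse covariance to make a posterior mean move as a Brownian motion appears in \cite{EMZ}. The converse uses McLeish's product martingale \cite{McLeish} and the two-sample argument of Diaconis and Freedman \cite{DF}. It was suggested by the logarithmic loss in online vector balancing \cite{Spencer}. The application to log-concave noise adapts an argument of Eldan and Lehec \cite{EL} and relies on Letwin's third-moment bound \cite{Letwin}.

Section \ref{sec:problem} formulates the problem, and Section \ref{sec:main} presents the results. Section \ref{sec:other} compares them with existing formulations. Section \ref{sec:examples} evaluates the ratio for several laws, and Section \ref{sec:end} concludes. Four appendices contain the technical proofs.

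\emph{Notation.} A prime denotes transposition. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The semi-definite order is $\preceq$, and $x_+=\max\{x,0\}$. For integrable random vectors in $\R^d$, $a\cx b$ means that $\E\phi(a)\le\E\phi(b)$ for every convex $\phi:\R^d\to\R$. By Strassen's theorem \cite{Strassen}, this holds if and only if $a$ and $b$ can be coupled so that $\E[b|a]=a$, i.e., $b$ is a mean-preserving spread of $a$.

\section{Problem Formulation}\label{sec:problem}

Let $\nu$ be a law on $\R^d$ with mean zero and identity covariance, and let $w,w_1,w_2,\ldots$ be independent with law $\nu$. The state $x_k\in\R^m$ evolves as
\begin{equation}\label{eq:system}
x_k=A_kx_{k-1}+B_kw_k,\qquad k=1,\ldots,N,\qquad x_0=0.
\end{equation}
Any other noise covariance can be absorbed into $B_k$.

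The sender commits to a policy. His signal $s_k$ takes values in a standard Borel space and is a measurable function of $x_1,\ldots,x_k$ and of private randomness independent of the noise. The receiver knows the policy and minimizes her mean-square error, so her estimate is $\hat x_k=\E[x_k|s_1,\ldots,s_k]$. The sender's cost is
\begin{equation}\label{eq:cost}
\sum_{k=1}^N\E\left\{\begin{bmatrix}x_k\\ \hat x_k\end{bmatrix}'
\begin{bmatrix}Q^{11}_k&Q^{12}_k\\Q^{21}_k&Q^{22}_k\end{bmatrix}
\begin{bmatrix}x_k\\ \hat x_k\end{bmatrix}\right\},
\end{equation}
with arbitrary symmetric weight matrices.

\begin{example}[Privacy]
Suppose that at stage $k$ the sender wants the receiver to learn $a_k'x_k$ but not $b_k'x_k$. He can use the stage cost $\E(a_k'(x_k-\hat x_k))^2-\kappa\,\E(b_k'(x_k-\hat x_k))^2$. Our guarantees are uniform in the penalty $\kappa$.
\end{example}

Put $S_k=\E\hat x_k\hat x_k'$ and $V_k=Q_k^{12}+Q_k^{21}+Q_k^{22}$. Since $\E x_k\hat x_k'=S_k$, the cost \eqref{eq:cost} is a constant plus $\sum_k\tr(V_kS_k)$. Silence gives $S_k=0$. Hence the sender's optimal gain over silence is
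\[
\Val=\sup_{\text{policies}}\ -\sum_{k=1}^N\tr(V_kS_k).
\]
Let $\Sigma_k=\Cov(x_k)$ and $S_0=0$. Since $\E[\hat x_k|s_1,\ldots,s_{k-1}]=A_k\hat x_{k-1}$, every policy satisfies
\begin{equation}\label{eq:feasible}
A_kS_{k-1}A_k'\preceq S_k\preceq\Sigma_k,\qquad k=1,\ldots,N.
\end{equation}
Let $\SDP$ be the maximum of $-\sum_k\tr(V_kS_k)$ subject to \eqref{eq:feasible}. This is the program of \cite{SAB}. It does not depend on $\nu$, and $0\le\Val\le\SDP$, with $\Val=\SDP$ for Gaussian noise. We seek
\[
\rho_{m,N}(\nu)=\inf\frac{\Val}{\SDP},
\]
where the infimum is over all systems and costs with state dimension at most $m$, horizon at most $N$, and $\SDP>0$.

\section{Main Result}\label{sec:main}

We first define the quantity that governs $\rho_{m,N}(\nu)$ and state the main theorem. We then give the signaling policy behind the lower bound and the instance behind the upper bound. Finally, we treat log-concave noise whose dimension may grow with that of the state.

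\subsection{The Worst-Case Ratio}

Let $g$ be a standard Gaussian vector in $\R^d$. Put $[g]_R=g\min\{1,R/|g|\}$ and $[g]_\infty=g$. For $0<R\le\infty$, define
\[
\sigma(R)=\max\{\sigma\ge0:\ \sigma[g]_R\cx w\}.
\]
Also let $r=\inf_{|\theta|=1}\operatorname{ess\,sup}\theta'w\in(0,\infty]$. This is the radius of the largest ball about the origin in the closed convex hull of the support of $\nu$.

\begin{theorem}\label{thm:main}
Fix a law $\nu$ on $\R^d$ with mean zero and identity covariance, and let $n=\min\{m,N\}$.
\begin{enumerate}
\item[(i)] We have $\rho_{m,N}(\nu)\ge\sigma(\infty)^2$ for all $m,N$, and $\rho_{m,N}(\nu)\to\sigma(\infty)^2$ as $n\to\infty$.
\item[(ii)] If moreover $\E|w|^2\ln(1+|w|)<\infty$, then as $n\to\infty$,
\[
\rho_{m,N}(\nu)=(1+o(1))\,\sigma\big(\sqrt{2\ln n}\big)^2 .
\]
\end{enumerate}
\end{theorem}

The proof is given in Subsection \ref{sec:converse}. The next lemma collects the properties of $\sigma(R)$ that we need. Part (b) says that, at small scales, a failure of convex domination is visible in the tail of one linear function of the noise.

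\begin{lemma}\label{lem:sigma}
(a) The function $\sigma(R)$ is nonincreasing and tends to $\sigma(\infty)$ as $R\to\infty$. On $(0,\infty)$, the function $R\sigma(R)$ is positive and nondecreasing.

(b) There is $u_0=u_0(\nu)>0$, and for every $\eps\in(0,1)$ there is $\sigma_0>0$, with the following property. If $R<\infty$ and $\sigma(R)<\sigma<\sigma_0$, then there are a unit vector $\theta$ and a number $s$ with $u_0/\sigma\le s\le R$ such that
\begin{equation}\label{eq:hinge}
\E(\theta'w-\sigma s)_+\le\sigma s\,e^{-(1-\eps)s^2/2}.
\end{equation}

(c) We have $R\sigma(R)\to r$ as $R\to\infty$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:sigma}.
\end{proof}

Theorem \ref{thm:main}(ii) and Lemma \ref{lem:sigma}(c) give a closed form that covers every finitely supported law.

\begin{corollary}\label{cor:finite}
If $r<\infty$ and $\E|w|^2\ln(1+|w|)<\infty$, then as $n=\min\{m,N\}\to\infty$,
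\[
\rho_{m,N}(\nu)=(1+o(1))\frac{r^2}{2\ln n}.
\]
\end{corollary}

\subsection{A Policy That Realizes a Multiple of the SDP Solution}

The following proposition converts an \emph{approximate} Gaussian description of the noise into an \emph{exact} statement about the receiver's estimates. Here the vectors $w_k$ are independent and standardized, but their laws and dimensions may differ.

\begin{proposition}\label{prop:policy}
Let $\sigma>0$ and $\delta\ge0$. Suppose that each $w_k$ can be coupled with a standard Gaussian vector $g_k$ so that
\begin{equation}\label{eq:coupling}
\E[w_k|g_k]=\sigma\,(g_k-e_k(g_k)),\qquad \Cov(e_k(g_k))\preceq\delta I,
\end{equation}
where $e_k(g_k)$ has finite moments of all orders. Let $m_*=\max_k\operatorname{rank}\Sigma_k$, and let $\eps\in(0,1)$ satisfy $4\delta m_*\le\eps^3$. Then, for every sequence $(S_k)$ satisfying \eqref{eq:feasible}, there is a policy with
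\[
\E\hat x_k\hat x_k'=(1-\eps)^3\sigma^2S_k,\qquad k=1,\ldots,N.
\]
In particular, $\Val\ge(1-\eps)^3\sigma^2\,\SDP$ for all costs.
\end{proposition}

\begin{proof}
See Appendix \ref{app:policy}.
\end{proof}

\begin{corollary}\label{cor:lower}
For every standardized $\nu$, all $m,N\ge1$, and $\eps\in(0,1)$, with $n=\min\{m,N\}$,
\[
\rho_{m,N}(\nu)\ge(1-\eps)^3\,\sigma\Big(\sqrt d+\sqrt{2\ln(8n/\eps^3)}\Big)^2 .
\]
Thus, for fixed $\nu$ and $m$, the ratio is bounded away from zero uniformly in the horizon.
\end{corollary}

\begin{proof}
Put $y=\sqrt{2\ln(8n/\eps^3)}$ and $R=\sqrt d+y$. Strassen's theorem gives \eqref{eq:coupling} with $\sigma=\sigma(R)$, $e_k(g)=g-[g]_R$, and $\delta=\E(|g|-R)_+^2/d$. Gaussian concentration gives $\PP(|g|>R+x)\le e^{-(y+x)^2/2}$ for $x\ge0$. Therefore
\[
d\,\delta\le e^{-y^2/2}\int_0^\infty2xe^{-x^2/2}dx=\frac{\eps^3}{4n}.
\]
Since $m_*\le\min\{m,dN\}\le dn$, Proposition \ref{prop:policy} applies.
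\end{proof}

\subsection{A Matching Upper Bound}\label{sec:converse}

Let $p$ be a power of two. Take the horizon $2p$ and the shift register $x_k=(w_k,\ldots,w_{k-2p+1})\in\R^{2dp}$, with $w_j=0$ for $j\le0$. This system is stable and time-invariant.

Let $\F=\{f_1,\ldots,f_p\}$ be the field with $p$ elements, and let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character. The Hadamard vectors $h_j(u)=p^{-1/2}\chi(f_ju)$, $u\in\F$, form an orthonormal basis of $\R^\F$. Let $\xi\in\R^\F$ be a linear function of $w_1,\ldots,w_p$ that has identity covariance and consists of independent blocks of size at most $d$. It is specified in Appendix \ref{app:converse}.

Let $\cF_0$ be trivial, and for $1\le j\le p$ let $\cF_j$ be generated by $s_1,\ldots,s_{p+j}$. Put $\hat\xi_j=\E[\xi|\cF_j]$ and $\Delta_j=\hat\xi_j-\hat\xi_{j-1}$. Define
\[
U_j=h_jh_j'-p^2(I-h_jh_j')\quad(j\le p),\qquad U_{p+1}=0.
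\]
Since $\hat\xi_j$ is a linear function of $\hat x_{p+j}$, we can choose the costs so that the gain of a policy is
\begin{equation}\label{eq:hard}
\sum_{j=1}^p\E\,\hat\xi_j'(U_j-U_{j+1})\hat\xi_j=\sum_{j=1}^p\E\,\Delta_j'U_j\Delta_j .
\end{equation}
So at stage $p+j$ the sender is rewarded for moving the estimate along $h_j$ and penalized for any other movement. The gain is at most $\sum_j\E|\Delta_j|^2\le p$. For Gaussian noise, the signals $s_{p+j}=h_j'\xi$ attain $p$. Hence $\SDP=p$.

\begin{proposition}\label{prop:converse}
For every standardized $\nu$, the vectors $\xi$ can be chosen so that $\Val/p\le\sigma(\infty)^2+o(1)$ as $p\to\infty$. If $\E|w|^2\ln(1+|w|)<\infty$, they can be chosen so that $\Val/p\le(1+o(1))\,\sigma(\sqrt{2\ln p})^2$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\sigma(\infty)>0$, apply Proposition \ref{prop:policy} with $\sigma=\sigma(\infty)$ and $e_k=0$, and let $\eps\to0$. This gives $\rho_{m,N}\ge\sigma(\infty)^2$. By Lemma \ref{lem:sigma}(a), $\sigma(R_1)/\sigma(R_2)\to1$ whenever $R_1/R_2\to1$. Hence Corollary \ref{cor:lower} gives the lower bound in (ii), on letting $n\to\infty$ and then $\eps\to0$. For the upper bounds, apply Proposition \ref{prop:converse} with the largest power of two such that $2dp\le n$, and note that $\ln p/\ln n\to1$.
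\end{proof}

\subsection{Log-Concave Noise of Arbitrary Dimension}

Theorem \ref{thm:main} keeps $\nu$ fixed. Proposition \ref{prop:policy} also gives a guarantee that is uniform over a class of laws.

\begin{corollary}\label{cor:logconcave}
There is a universal $c>0$ with the following property. If the $w_k$ in \eqref{eq:system} are independent, centered, and log-concave, with possibly different laws and dimensions, then for every horizon and all costs,
\[
\Val\ge\frac{c}{\ln(m+1)}\,\SDP .
\]
The order $1/\ln m$ cannot be improved, even for scalar uniform noise.
\end{corollary}

\begin{proof}
See Appendix \ref{app:logconcave}.
\end{proof}

\section{Other Problem Formulations}\label{sec:other}

\subsection{The Completely Positive Program}

The program of \cite{SB} describes the achievable covariances exactly for one stage. Its matrix variable is indexed by the support of the state, which in \eqref{eq:system} can grow exponentially with $k$. Proposition \ref{prop:policy} gives an approximate description for all stages together, using matrices of order $m$: the achievable sequences lie between the set \eqref{eq:feasible} and a scaled copy of it. By Proposition \ref{prop:converse}, the scale is asymptotically the best one that is valid for all systems.

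\subsection{Quantized Models}

In \cite{SB}, quantizing the prior changes the one-stage value by an additive error that vanishes with the quantization error, for fixed weights. No multiplicative analogue holds uniformly over multistage problems. Indeed, take any finite nondegenerate quantization of Gaussian noise and standardize it. By Corollary \ref{cor:finite}, its worst-case ratio tends to zero, whereas the Gaussian ratio is one.

\subsection{The One-Stage SDP}

For $N=1$ the SDP is tight for every rotation-invariant $\nu$ \cite{MS,ML}. By Theorem \ref{thm:main}(i), it is tight for all systems and horizons only if $\sigma(\infty)=1$. In that case some coupling satisfies $\E[w|g]=g$, so $\E|w-g|^2=\E|w|^2-\E|g|^2=0$. Hence only Gaussian noise makes the multistage SDP always tight.

\section{Illustrative Examples}\label{sec:examples}

\emph{Gaussian scale mixtures.} Let $w=\zeta g$, where $\zeta\ge0$ is independent of $g$ and $\E\zeta^2=1$. Then $\E[w|g]=(\E\zeta)g$, so $\sigma(\infty)\ge\E\zeta$. The test function $|\cdot|$ gives the reverse inequality. The limiting ratio is therefore $(\E\zeta)^2$. For the Laplace law, $\zeta^2$ is exponential. For Student's law with three degrees of freedom, $\zeta^{-2}$ is chi-square with three degrees of freedom.

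\emph{Finite support.} Here $r$ is the least distance from the mean to a facet of the convex hull, measured in standard deviations of the linear function that defines the facet. Consider Scenario III of \cite{SB}, a law on $\{-1,0,1\}^2$ describing the evidence about a defendant and a prosecutor's intuition. The first coordinate has mean $0$ and variance $0.6$. The second has mean $-0.3$ and variance $0.61$. If this law is standardized and drives \eqref{eq:system}, then $r^2=0.7^2/0.61=49/61$.

\emph{Intermediate tails.} Let $w$ be scalar and symmetric, with $\ln\PP(w>x)\sim-cx^\alpha$ and $\alpha>2$. Then also $\ln\E(w-x)_+\sim-cx^\alpha$, and $R\sigma(R)\to\infty$. The test function $x\mapsto(x-(R-1)\sigma(R))_+$ gives $c(R\sigma(R))^\alpha\le(1+o(1))R^2/2$. Conversely, for $\sigma=(1+\eps)\sigma(R)$, \eqref{eq:hinge} gives $c(\sigma s)^\alpha\ge(1-\eps-o(1))s^2/2$ with $s\le R$. Since $\alpha>2$, the same holds with $R$ in place of $s$. Thus $R\sigma(R)\sim(R^2/2c)^{1/\alpha}$.

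Table \ref{tab:examples} collects these and some other cases. Heavy tails cost the sender a constant factor in these examples. A hard bound on the noise, even on one side only, costs him a logarithmic factor.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Asymptotic value of $\rho_{m,N}(\nu)$ as $n=\min\{m,N\}\to\infty$}\label{tab:examples}
\begin{tabular}{l|c}
Standardized noise & Worst-case ratio\\ \hline\hline
Gaussian & $1$\\
Laplace & $\pi/4$\\
Student, three degrees of freedom & $2/\pi$\\
Symmetric, $\ln\PP(w>x)\sim-cx^\alpha$, $\alpha>2$ & $(c^{-1}\ln n)^{2/\alpha}/(2\ln n)$\\
Uniform on an interval & $3/(2\ln n)$\\
Uniform on a sphere in $\R^d$ & $d/(2\ln n)$\\
Fair coin, or one-sided exponential & $1/(2\ln n)$\\
Scenario III of \cite{SB} & $49/(122\ln n)$
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}

For each fixed noise law, we have found the limiting fraction of the Gaussian value of persuasion that a sender can guarantee. Under a mild moment condition, we have also found its exact rate of decay when the limit is zero. Both are determined by how large a clipped Gaussian the noise dominates in the convex order.

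These are worst-case statements. The instances that attain the ratio have time-varying weights and penalties that grow with the dimension, and a particular system may do much better. The policy uses posterior moments of the clipping error, and we make no claim about the cost of computing them. It remains open to find the ratio for time-invariant costs, and to obtain the same guarantee with a filter whose dimension does not grow with time.

\appendices

\section{Proof of Lemma \ref{lem:sigma}}\label{app:sigma}

\emph{Part (b).} The set $\{\E[wf(w)]:|f|\le1,\ \E f(w)=0\}$ is convex and symmetric. It spans $\R^d$: for $\theta\ne0$, half the centered sign of $\theta'w$ gives $\theta'\E[wf]=\E|\theta'w|/2>0$. Hence it contains a closed ball of some radius $u_0>0$ about the origin. Every $y$ in this ball equals $\E[w(1+f)]$ for such an $f$. By Jensen's inequality,
\begin{equation}\label{eq:ball}
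\phi(y)\le2\,\E\phi(w)\quad\text{for }|y|\le u_0\text{ and every convex }\phi\ge0 .
\end{equation}

Let $\sigma>\sigma(R)$. Then $\E\phi(\sigma[g]_R)>\E\phi(w)$ for some convex $\phi$. Both vectors are centered, so we may subtract a supporting affine function and rescale to obtain
\[
\phi\ge0=\phi(0),\qquad \E\phi(w)<\E\phi(\sigma[g]_R)=1 .
\]
By \eqref{eq:ball} and convexity, $\phi(y)\le2|y|/u_0$ for $|y|\le u_0$. Suppose that $\phi(y)\le\exp((1-\eps)|y|^2/(2\sigma^2))$ whenever $u_0\le|y|\le\sigma R$. Then
\[
1\le\frac{2\sigma\sqrt d}{u_0}+\E\big[e^{(1-\eps)|g|^2/2};\ |g|\ge u_0/\sigma\big].
\]
This is false for all $\sigma$ below some $\sigma_0$ that does not depend on $R$. For such $\sigma$, there is therefore a point $y$ with $|y|=\sigma s$, $u_0/\sigma\le s\le R$, and $\phi(y)>e^{(1-\eps)s^2/2}$.

Let $z$ be a subgradient of $\phi$ at $y$. Then $|z|\sigma s\ge z'y\ge\phi(y)$. With $\theta=z/|z|$, we have $\phi(x)\ge|z|(\theta'x-\sigma s)_+$ for all $x$. Taking expectations gives $\E(\theta'w-\sigma s)_+\le1/|z|\le\sigma s/\phi(y)$, which proves \eqref{eq:hinge}.

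\emph{Part (a).} For convex $\phi$, the function $a\mapsto\phi(a\theta)+\phi(-a\theta)$ is nondecreasing on $[0,\infty)$. Hence the admissible $\sigma$ in the definition of $\sigma(R)$ form an interval. It is bounded by comparison of variances, and closed by Fatou's lemma applied to nonnegative $\phi$. The same monotonicity shows that, for $R_1<R_2$,
\[
(R_1/R_2)[g]_{R_2}\cx[g]_{R_1}\cx[g]_{R_2}.
\]
So $\sigma(R)$ is nonincreasing and $R\sigma(R)$ is nondecreasing. If $\sigma_*=\lim_{R\to\infty}\sigma(R)$, then $\sigma_*[g]_R\cx w$ for all finite $R$. Fatou's lemma gives $\sigma_*g\cx w$, so $\sigma_*=\sigma(\infty)$. Finally, (b) implies $\sigma(R)\ge\min\{\sigma_0,u_0/R\}>0$ for finite $R$.

\emph{Part (c).} Testing with the distance to the closed convex hull of the support of $\nu$ gives $R\sigma(R)\le r$. Let $0<r_1<r$, and suppose that $\sigma:=r_1/R>\sigma(R)$ for arbitrarily large $R$. Then (b), with $\eps=1/2$, gives
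\[
\min_{|\theta|=1}\E(\theta'w-r_1)_+\le r_1e^{-u_0^2/(4\sigma^2)}\to0 .
\]
The left side is the minimum of a positive continuous function on the sphere, which is a contradiction. \qed

\section{Proof of Proposition \ref{prop:policy}}\label{app:policy}

\emph{Step 1: A virtual system.} Write $\Sigma_k=T_kT_k'$ with $T_k$ of full column rank. The ranges of $A_kT_{k-1}$, $B_k$, and $S_k$ lie in the range of $T_k$. After a change of coordinates at each stage, we may therefore assume that $x_k$ has dimension at most $m_*$ and that
\[
\Sigma_k=I,\qquad A_kA_k'+B_kB_k'=I .
\]
Put $D_k=S_k-A_kS_{k-1}A_k'$, so that $0\preceq D_k\preceq I$, and put $\beta=1-\eps$.

At stage $k$, the sender computes $B_kw_k$ from the states and privately draws $g_k$ from its conditional law given $B_kw_k$. The pairs $(B_kw_k,g_k)$ are then independent across stages. He updates
\[
u_k=A_ku_{k-1}+B_kg_k,\qquad v_k=A_kv_{k-1}+B_ke_k(g_k),\qquad u_0=v_0=0 .
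\]
By \eqref{eq:coupling}, $v_k$ is centered and $\Cov(v_k)\preceq\delta I$. The signals will depend only on the $g_k$ and on independent Brownian motions. Hence
\begin{equation}\label{eq:virtual}
\hat x_k=\sigma\,\E[u_k-v_k|s_1,\ldots,s_k].
\end{equation}

\emph{Step 2: The channel.} The signal $s_k$ is the path $(y_t)_{0\le t\le1}$ given by
\[
dy_t=C_t'u_k\,dt+dW_t .
\]
Here $W$ is a fresh Brownian motion, and $C_t$ is a bounded square matrix determined by what the receiver has seen so far. Let $G$ stack $g_1,\ldots,g_N$, and write $u_k=L_kG$. By Bayes' formula, the posterior of $G$ is Gaussian, with density proportional to $\exp(\vartheta_t'G-\frac12G'(I+\Theta_t)G)$, where
\[
d\vartheta_t=L_k'C_t\,dy_t,\qquad d\Theta_t=L_k'C_tC_t'L_k\,dt .
\]
These parameters start from zero and are carried from one stage to the next.

Let $\hat u_t,\hat v_t$ be the posterior means of $u_k,v_k$. Let $\Gamma_t$ and $P_t$ be their posterior covariances, and let $K_t$ be the posterior cross-covariance of $v_k$ with $u_k$. The innovation $d\bar W_t=dy_t-C_t'\hat u_t\,dt$ is a Brownian motion for the receiver, and the filtering equations \cite{LS} read
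\begin{equation}\label{eq:filter}
d\hat u_t=\Gamma_tC_t\,d\bar W_t,\qquad d\hat v_t=K_tC_t\,d\bar W_t,\qquad d\Gamma_t=-\Gamma_tC_tC_t'\Gamma_t\,dt .
\end{equation}
The last identity holds pathwise, because $\Gamma_t=L_k(I+\Theta_t)^{-1}L_k'$. Let a superscript $-$ denote a value at the end of the previous stage. Since $g_k$ is independent of the past,
\begin{equation}\label{eq:restart}
\hat u_0=A_k\hat u^-,\qquad\hat v_0=A_k\hat v^-,\qquad I-\Gamma_0=A_k(I-\Gamma^-)A_k' .
\end{equation}
We also track the accumulated variation of $\hat v$, defined by
\[
\Lambda_0=A_k\Lambda^-A_k',\qquad d\Lambda_t=K_tC_tC_t'K_t'\,dt .
\]
At the first stage, $\hat u_0$, $\hat v_0$, $I-\Gamma_0$, and $\Lambda_0$ are all zero.

\emph{Step 3: The feedback law.} Let $\tau$ be the first time in the current stage at which
\[
\tr(\Lambda_t+P_t)\ge\eps^2/4 ,
\]
with $\tau=1$ if there is no such time. Note that $\tau=0$ is possible. Set
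\begin{equation}\label{eq:feedback}
C_t=\beta\,(\Gamma_t-K_t)^{-1}D_k^{1/2}\quad\text{for }t<\tau,\qquad C_t=0\quad\text{otherwise}.
\end{equation}
To show that this is well defined, we prove that at all times
\begin{equation}\label{eq:invariant}
I-\Gamma_t\preceq\beta\,(A_kS_{k-1}A_k'+tD_k)+\Lambda_t/\eps .
\end{equation}
At $t=0$ this follows from the previous stage and \eqref{eq:restart}. While \eqref{eq:feedback} is active, $\Gamma_tC_t=\beta D_k^{1/2}+K_tC_t$. For any matrices $X,Y$ of the same size, $(X+Y)(X+Y)'\preceq XX'/\beta+YY'/\eps$. Hence
\[
-\dot\Gamma_t\preceq\beta D_k+\dot\Lambda_t/\eps .
\]
This inequality is trivial when $C_t=0$. Integration gives \eqref{eq:invariant}.

Before $\tau$, we have $\|\Lambda_t\|\le\eps^2/4$ and $\|P_t\|\le\eps^2/4$. Since $S_k\preceq I$, \eqref{eq:invariant} gives $\Gamma_t\succeq\frac34\eps I$. Since $\Gamma_t\preceq I$, the Cauchy--Schwarz inequality gives $\|K_t\|\le\eps/2$. Therefore
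\[
\|(\Gamma_t-K_t)^{-1}\|\le4/\eps,\qquad\|C_t\|\le4/\eps .
\]
The moment assumption makes $\Gamma$, $K$, and $P$ smooth functions of $(\vartheta,\Theta)$. So the equations for $(\vartheta,\Theta,\Lambda)$ have locally Lipschitz coefficients on the open set where $\Gamma-K$ is invertible. The bounds just proved show that their unique strong solution neither leaves this set nor explodes before $\tau$. The same equations, viewed as driven by $y$, show that $C_t$ is determined by the receiver's observations.

\emph{Step 4: Pauses are rare.} By \eqref{eq:filter}, \eqref{eq:restart}, and It\^o's isometry, $\E\Lambda_t=\E\hat v_t\hat v_t'$ at every stage, whatever pauses occurred earlier. By the law of total variance,
\[
\E\tr(\Lambda_1+P_1)=\tr\Cov(v_k)\le\delta m_* .
\]
Both $\Lambda_t$ and $P_t$ are constant on $[\tau,1]$. Markov's inequality gives $\PP(\tau<1)\le4\delta m_*/\eps^2\le\eps$, so $\E\tau\ge\beta$. By continuity, there is a deterministic $t_k\in[0,1]$ with $\E(\tau\wedge t_k)=\beta$. In the final policy we switch $C_t$ off at $\tau\wedge t_k$ and then pass to stage $k+1$. This preserves \eqref{eq:invariant} and the identity for $\E\Lambda_t$, so the construction continues by induction on $k$.

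By \eqref{eq:filter} and \eqref{eq:feedback}, at the end of stage $k$,
\[
\hat u_1-\hat v_1=A_k(\hat u^--\hat v^-)+\beta D_k^{1/2}\,\bar W_{\tau\wedge t_k}.
\]
The last term is uncorrelated with the first and has covariance $\beta^3D_k$. By induction, $\hat u_1-\hat v_1$ has covariance $\beta^3S_k$. Now \eqref{eq:virtual} completes the proof. \qed

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

Throughout, $p\to\infty$. Implied constants may depend on $\nu$ and on parameters that are held fixed, but not on the policy. It suffices to consider policies with nonnegative gain. Put
\[
a_j=h_j'\Delta_j,\qquad Q=\frac1p\sum_{j=1}^pa_j^2,\qquad z_j=\hat\xi_j-\sum_{i\le j}a_ih_i .
\]
The $a_j$ are martingale differences, and $(z_j)$ is a martingale. The gain \eqref{eq:hard} equals $p\,\E Q-p^2\,\E|z_p|^2$, and $\E Q\le1$. Hence $\E|z_p|^2\le1/p$, and the gain divided by $p$ is at most $\E Q$. Since $pQ\le2|\hat\xi_p|^2+2|z_p|^2$, conditional Jensen gives, for every $t>0$,
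\begin{equation}\label{eq:reduce}
\E Q\le t+2\,\PP(Q>t)+2\,\E\big||\xi|^2/p-1\big|+2p^{-2}.
\end{equation}
It remains to bound $\PP(Q>t)$. We first replace the $a_j$ by small increments.

\begin{claim}\label{claim:regular}
Fix $\gamma\in(0,1/20)$, and let $t\ge p^{-1/4}$. For large $p$, there are a stopping time $\tau\le p$ and martingale differences $b_j$ with $|b_j|\le2p^\gamma$ such that
\[
X=\sum_jb_jh_j\qquad\text{and}\qquad q=\frac1p\sum_jb_j^2
\]
have the following properties. Always $q\le t$. Moreover, on an event $\cE$ with $\PP(\cE)\ge\PP(Q>t)-O(p^{-\gamma})$,
\[
q\ge t-p^{-1/2}\qquad\text{and}\qquad|X-\hat\xi_\tau|_\infty\le2p^{-1/4}.
\]
\end{claim}

\begin{proof}
Nemirovski's inequality \cite{DGVW} states that $\E|\sum_iY_i|_\infty^2\le2e\ln p\sum_i\E|Y_i|_\infty^2$ for independent centered vectors in $\R^p$, $p\ge3$. Apply it to the contributions of the blocks of $\xi$ to $(h_j'\xi)_{j\le p}$. This gives $\E M^2\le2ed\ln p$ for $M=\max_j|h_j'\xi|$. Since $|a_j|\le2\max_i\E[M|\cF_i]$, Doob's inequality gives $\E\max_ja_j^2=O(\ln p)$.

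Let $\eta$ be the first $j$ with $|a_j|>p^\gamma$, or $\infty$ if there is none. Define
\begin{align*}
\tilde a_j&=\one_{\{j\le\eta\}}\Big(a_j\one_{\{|a_j|\le p^\gamma\}}-\E\big[a_j\one_{\{|a_j|\le p^\gamma\}}\big|\cF_{j-1}\big]\Big),\\
D&=\sum_j\one_{\{j\le\eta\}}\,\E\big[|a_j|\one_{\{|a_j|>p^\gamma\}}\big|\cF_{j-1}\big].
\end{align*}
The $\tilde a_j$ are martingale differences bounded by $2p^\gamma$. On $\{\eta=\infty\}$ we have $\sum_j|\tilde a_j-a_j|\le D$, because $\E[a_j|\cF_{j-1}]=0$. Also $\E D=\E[|a_\eta|;\eta<\infty]=O(\sqrt{\ln p})$. By the inequalities of Markov and Doob, with probability $1-O(p^{-\gamma})$,
\begin{equation}\label{eq:good}
\eta=\infty,\qquad D\le p^{1/4},\qquad\max_j|z_j|\le p^{-1/4}.
\end{equation}

Let $\tau$ be the first $j$ with $p^{-1}\sum_{i\le j}\tilde a_i^2\ge t-p^{-1/2}$, or $p$ if there is none. Put $b_j=\tilde a_j\one_{\{j\le\tau\}}$. One step adds at most $4p^{2\gamma-1}\le p^{-1/2}$, so $q\le t$.

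Let $\cE$ be the event that $Q>t$ and \eqref{eq:good} holds. On $\cE$, we have $|p^{-1}\sum_j\tilde a_j^2-Q|\le3p^{\gamma-1}D\le p^{-1/2}$, so the level defining $\tau$ is reached. Finally, on $\cE$, $|X-\hat\xi_\tau|_\infty\le p^{-1/2}D+|z_\tau|\le2p^{-1/4}$.
\end{proof}

For $u\in\F$, put $C(u)=p^{-1}\sum_jb_j^2\chi(f_ju)$. Then $C(0)=q$ and $|C(u)|\le q$. By orthonormality of the $h_j$,
\begin{equation}\label{eq:parseval}
\sum_{u\in\F}C(u)^2=\frac1p\sum_jb_j^4\le16p^{4\gamma}.
\end{equation}
The quadratic covariation of $X_u$ and $X_v$ is $C(u+v)$. So, whatever the sender does, all coordinates of $X$ have the same quadratic variation, and most pairs are nearly orthogonal.

\begin{claim}\label{claim:mgf}
Uniformly over $\ell\in\R^\F$ with $|\ell|_1\le(\ln p)^2$,
\[
\E\exp\Big(\ell'X-\frac12\sum_{u,v}\ell_u\ell_vC(u+v)\Big)=1+O(p^{-1/4}).
\]
\end{claim}

\begin{proof}
The martingale differences $Y_j=b_jh_j'\ell$ satisfy $|Y_j|\le2p^{\gamma-1/2}(\ln p)^2$, so $\sum_j|Y_j|^3=O(p^{-1/4})$ surely. The exponent in the claim equals $\sum_j(Y_j-Y_j^2/2)=\ln\prod_j(1+Y_j)+O(p^{-1/4})$, and the product has mean one.
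\end{proof}

\subsection{The First Bound}

Let $\omega$ generate the multiplicative group of $\F$, and put $L=\lfloor(p-1)/d\rfloor$. For $0\le i<L$, place $w_{i+1}$ in the coordinates $\omega^{di},\ldots,\omega^{di+d-1}$ of $\xi$. At most $d$ coordinates remain, and we fill them with distinct entries of $w_{L+1}$. Write $X_{(i)}\in\R^d$ for the $i$th block of $X$.

Fix $t>\sigma(\infty)^2$ and $\gamma=1/40$. There is a convex $\phi\ge0$ with
\begin{equation}\label{eq:witness}
\E\phi(\sqrt t\,g)>\E\phi(w).
\end{equation}
By monotone approximation with maxima of finitely many affine functions, we may take $\phi$ Lipschitz.

Fix $\lambda\in\R^d$ and put $E_i=\exp(\lambda'X_{(i)}-|\lambda|^2q/2)$. Let $I,J$ be independent uniform block indices, independent of everything else. Take two of the $2d$ positions in blocks $I$ and $J$, and let $u,v$ be their field elements. Then $u+v$ takes any given value with probability at most $1/L$. Indeed, within block $I$ the sum is a fixed nonzero multiple of $\omega^{dI}$, and likewise within block $J$. Across the blocks, it is injective in $I$ for given $J$. By \eqref{eq:parseval},
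\[
\E\,C(u+v)^2\le16p^{4\gamma}/L\to0 .
\]

Apply Claim \ref{claim:mgf}, given $I$ and $J$, to the sum of the two vectors that carry $\lambda$ in block $I$ and in block $J$. This gives $\E[E_IE_Je^{-\zeta}]\to1$, where $\zeta$ is a fixed linear combination of the cross terms $C(u+v)$ above. Thus $\zeta$ is bounded and tends to zero in probability. The same claim and $|C|\le t$ give $\E(E_IE_J)^2=O(1)$. Hence $\E E_IE_J\to1$, and in the same way $\E E_I\to1$. Therefore
\begin{equation}\label{eq:empirical}
\frac1L\sum_iE_i\to1\quad\text{in mean square}.
\end{equation}
On the other hand, by conditional Jensen and the law of large numbers,
\begin{equation}\label{eq:jensen}
\frac1L\sum_i\phi\big((\hat\xi_\tau)_{(i)}\big)\le\E\Big[\frac1L\sum_i\phi(w_{i+1})\Big|\cF_\tau\Big]\to\E\phi(w)\quad\text{in mean}.
\end{equation}

Suppose that $\PP(\cE)$ stays bounded away from zero along some sequence of sizes and policies. By a diagonal argument, we can then select outcomes in $\cE$ along which \eqref{eq:jensen} holds and \eqref{eq:empirical} holds for every rational $\lambda$, now as numerical limits. Along these outcomes $q\to t$. So the moment generating functions of the empirical laws of the $X_{(i)}$ converge to $e^{t|\lambda|^2/2}$ for rational $\lambda$, and by convexity for all $\lambda$. These laws therefore converge weakly to that of $\sqrt t\,g$, and
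\[
\liminf\frac1L\sum_i\phi(X_{(i)})\ge\E\phi(\sqrt t\,g).
\]
Since $\phi$ is Lipschitz and $|X-\hat\xi_\tau|_\infty\to0$, this contradicts \eqref{eq:witness} and \eqref{eq:jensen}.

Hence $\PP(Q>t)\to0$ uniformly over policies. By \eqref{eq:reduce} and the law of large numbers, $\limsup\Val/p\le t$. Letting $t\downarrow\sigma(\infty)^2$ proves the first bound.

\subsection{The Second Bound}

If $\sigma(\infty)>0$, the second bound follows from the first. Assume that $\sigma(\infty)=0$. Fix $\eps\in(0,1/10)$ and put
\[
\gamma=\eps/4,\qquad R=\sqrt{2\ln p},\qquad\sigma=(1+\eps)\sigma(R).
\]
Then $\sigma\to0$, and for large $p$ Lemma \ref{lem:sigma}(b) supplies $\theta$ and $s\in[u_0/\sigma,R]$ satisfying \eqref{eq:hinge}. In particular, $\sigma^2\ge u_0^2/(2\ln p)$. Let the coordinates of $\xi$ be $\theta'w_1,\ldots,\theta'w_p$. Define
\[
\sqrt t=\frac{(1+\eps)\sigma}{(1-\eps)(1-2\eps)},\qquad\lambda=\frac{(1-2\eps)s}{\sqrt t}=O(\ln p),\qquad H=e^{(1-2\eps)s^2/2}\le p^{1-2\eps},
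\]
and, for $u\in\F$,
\[
E_u=e^{\lambda X_u-\lambda^2q/2},\qquad\bar E_u=E_u\one_{\{|X_u-\lambda q|\le\eps\lambda t\}},\qquad Z=\frac1p\sum_u\bar E_u .
\]
Since $q\le t$, we have $\bar E_u\le e^{(1/2+\eps)\lambda^2t}\le H$.

\emph{First moment of $Z$.} For either choice of sign,
\[
E_u\one_{\{\pm(X_u-\lambda q)>\eps\lambda t\}}\le e^{-\eps^2\lambda^2t/2}\exp\Big((1\pm\eps)\lambda X_u-\tfrac12(1\pm\eps)^2\lambda^2q\Big).
\]
By Claim \ref{claim:mgf}, $\E Z=1+O(p^{-1/4}+e^{-\eps^2\lambda^2t/2})$.

\emph{Second moment of $Z$.} If $C(u+v)\le p^{-\gamma}$, then
\[
\bar E_u\bar E_v\le e^{\lambda^2p^{-\gamma}}\exp\big(\lambda X_u+\lambda X_v-\lambda^2q-\lambda^2C(u+v)\big).
\]
By Claim \ref{claim:mgf}, the right side has mean $1+O(p^{-\gamma/2})$. By \eqref{eq:parseval}, for each outcome and each $u$, at most $16p^{6\gamma}$ elements $v$ have $C(u+v)>p^{-\gamma}$. These pairs contribute at most $16p^{6\gamma-1}HZ\le16p^{-2\gamma}Z$ to $Z^2$. Hence $\E Z^2\le1+O(p^{-\gamma/2})$, and
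\begin{equation}\label{eq:Z}
\PP(Z<1/2)\le4\,\E(Z-1)^2=O\big(p^{-\gamma/2}+e^{-\eps^2(1-2\eps)^2s^2/2}\big).
\end{equation}

\emph{Comparison with the noise.} On $\cE\cap\{Z\ge1/2\}$, at least $p/(2H)$ coordinates have $\bar E_u>0$. Each of them satisfies
\[
\hat\xi_\tau(u)\ge(1-\eps)\lambda t-\lambda p^{-1/2}-2p^{-1/4}=(1+\eps)\sigma s-o(1)\ge(1+\eps/2)\sigma s,
\]
where the last step uses $\sigma s\ge u_0$. On this event, therefore,
\[
\frac1p\sum_u\big(\hat\xi_\tau(u)-\sigma s\big)_+\ge\frac{\eps\sigma s}{4H}.
\]
By conditional Jensen and \eqref{eq:hinge}, the left side has mean at most $\sigma se^{-(1-\eps)s^2/2}$. Markov's inequality gives
\[
\PP(\cE\cap\{Z\ge1/2\})\le(4/\eps)\,e^{-\eps s^2/2}.
\]
Combine this with \eqref{eq:Z}, Claim \ref{claim:regular}, and $s\ge u_0/\sigma$. For some $c=c(\eps,\nu)>0$, we obtain
\[
\PP(Q>t)=O\big(p^{-\gamma/2}+e^{-c/\sigma^2}\big)=o(\sigma^2).
\]

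Finally, split each $(\theta'w_i)^2$ according to whether $|w_i|\le p^{1/4}$. The bounded parts have variance at most $p^{1/2}$, so
\[
\E\big||\xi|^2/p-1\big|\le p^{-1/4}+2\,\E\big[|w|^2;\ |w|>p^{1/4}\big]=o(1/\ln p)=o(\sigma^2).
\]
This is the only use of the extra moment condition. Now \eqref{eq:reduce} gives
\[
\frac{\Val}{p}\le\left(\frac{(1+\eps)^4}{(1-\eps)^2(1-2\eps)^2}+o(1)\right)\sigma(R)^2 .
\]
Letting $\eps$ tend to zero slowly enough with $p$ completes the proof. \qed

\section{Proof of Corollary \ref{cor:logconcave}}\label{app:logconcave}

Linear images of log-concave vectors are log-concave. So we may assume that each $w_k$ is standardized and has dimension at most $m$. We construct the coupling \eqref{eq:coupling} for one such vector $w$.

Observe $y_t=tw+W_t$. The posterior of $w$ is log-concave. Its mean $\mu_t$ and covariance $H_t$ satisfy the standard equations \cite{KL}
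\[
d\mu_t=H_t\,d\bar W_t,\qquad dH_t=dM_t-H_t^2\,dt,\qquad dM_t=\sum_iT_{i,t}\,d\bar W_{i,t}.
\]
Here $\bar W$ is the innovation, and $T_{i,t}$ is the posterior mean of $(w-\mu_t)_i(w-\mu_t)(w-\mu_t)'$. Letwin \cite[Theorem 1.2 and the proof of Theorem 1.1]{Letwin} has shown that every log-concave $z$ with mean zero and identity covariance satisfies
\[
\|\E[(\theta'z)zz']\|_F^2\le8|\theta|^2\quad\text{for all }\theta .
\]
Applied to $H_t^{-1/2}(w-\mu_t)$, this gives $\sum_iT_{i,t}^2\preceq8\|H_t\|^3I$.

Let $\tau$ be the first time at which $\|H_t-I\|=1/2$. Before $\tau$, we have $\sum_iT_{i,t}^2\preceq27I$. The second derivative of $\tr e^X$ in a symmetric direction $Y$ is at most $\tr(e^XY^2)$, because $(e^a-e^b)/(a-b)\le(e^a+e^b)/2$. Hence $e^{-27\lambda^2t/2}\tr e^{\lambda M_t}$, stopped at $\tau$, is a supermartingale for every real $\lambda$. Put $T=1/(864\ln(64m^2))$. The drift of $H$ up to $T\wedge\tau$ has norm at most $1/4$, so $\tau<T$ forces $\|M_\tau\|\ge1/4$. Optimizing over $\lambda$ gives
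\[
\PP(\tau<T)\le2m\,e^{-1/(864T)}=\frac1{32m}.
\]

Let $\tilde W$ be an independent Brownian motion. Put $J_t=\frac12H_t^{-1}\one_{\{t<\tau\}}\preceq I$, and define
\[
db_t=J_t\,d\bar W_t+(I-J_t^2)^{1/2}\,d\tilde W_t .
\]
Then $b$ is a Brownian motion, and the martingale $\mu_t-\frac12b_{t\wedge\tau}$ has zero covariation with $b$. By the martingale representation theorem, its value at $T$ is orthogonal to every square-integrable function of $b_T$. Therefore
\[
\E[w|b_T]=\E[\mu_T|b_T]=\tfrac12\E[b_{T\wedge\tau}|b_T].
\]
This is \eqref{eq:coupling} with
\[
g=b_T/\sqrt T,\qquad\sigma=\sqrt T/2,\qquad e(g)=\E[b_T-b_{T\wedge\tau}|g]/\sqrt T,\qquad\delta=1/(32m).
\]
Indeed, $\Cov(e(g))\preceq\PP(\tau<T)I$, and $e(g)$ has finite moments of all orders. Proposition \ref{prop:policy} with $\eps=1/2$ gives $\Val\ge(T/32)\,\SDP$. The optimality of the order follows from Corollary \ref{cor:finite} for the uniform law on $[-\sqrt3,\sqrt3]$. \qed

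\end{document}
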